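# Algorithms for Nearly Optimal Binary Segmentations of Huge Categorical Databases in Square-Root Working Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to split a categorical database with $N$ records and $k$ target classes in two, so as to maximize the gini gain, the entropy gain, or $\chi^2$. The sampling algorithm of Morimoto, Fukuda, Matsuzawa, Tokuyama and Yoda has an additive guarantee for the gini gain. It needs the class counts of every conditional value, and this table can be as large as the database.

For each of the three criteria and every $\varepsilon\ge N^{-1/2}$, we show that $\tilde O(k/\varepsilon^2)$ suitably sampled conditional values determine, with probability $9/10$, a hyperplane rule that attains $1-\varepsilon$ times the optimum. No assumption on balance or class frequencies is needed. The sample can be drawn in four scans of the unsorted records with $\tilde O(\sqrt{kN}/\varepsilon+k^2/\varepsilon^2)$ words of working space. Two scans suffice for fixed $k$. The running time is nearly linear in $N$, plus a search on the sample that is exponential in $k$.

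For small $\varepsilon$ and $N\ge Ck^3\varepsilon^{-3}\log k$, this space is optimal up to logarithmic factors among algorithms that make a constant number of scans and return a rule based on class counts. A single scan requires $\Omega(N)$ bits.

## 1 Introduction

A categorical attribute formed by combining several others may have almost as many values as the database has records. Morimoto et al. [MFM+98] proposed geometric algorithms for splitting such an attribute, aiming at a nearly optimal answer and a small working space. We strengthen the guarantee of their Random Algorithm and determine how much space the stronger guarantee requires.

### Optimal Binary Segmentation Problem

A relation has $N$ records. Each consists of a *conditional value*, from a domain of size $n$, and one of $k$ *classes*. A *test* is a set of conditional values, and a *finest test* is a single value. A test splits the relation into segments $(S;\bar S)$. The *gain* of the test is its gini gain, its entropy gain, or its $\chi^2$ value. Its *imbalance* is $N(1/|S|+1/|\bar S|)$.

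The *stamp point* $x_c$ of a value $c$ is its vector of class counts. A *rule* assigns each value to a segment according to its stamp point. A *hyperplane rule* has the form $\langle v,x_c\rangle>0$. Some optimal test is given by a hyperplane rule [Cho91, BDKN92], [MFM+98, Theorem 3.1]. Such a rule is described by $k$ numbers, whereas listing a test may take $n$ bits.

### A Naive Approach

One can first compute all stamp points and then search among hyperplanes. This takes $\Omega(N)$ space when most values are rare. Uniform sampling does not remove the difficulty if relative error is wanted, because the best segment may consist of a few records.

### Related Work

The Random Algorithm of [MFM+98] samples $O(k\varepsilon^{-1}\log(k/\varepsilon))$ finest tests. It evaluates the hyperplanes that they span on all stamp points. Its stated guarantee is that the gini gain falls short of the optimum by at most $2\varepsilon+\alpha\varepsilon^2$, where $\alpha$ is the imbalance of the optimum. This gives no information when the optimal gain is below $2\varepsilon$.

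Later guarantees concern the impurity that remains after the split. Constant factors are known for gini and entropy [LMM18]. For gini, approximation schemes follow from the connection with 2-means clustering [IKI94, LM18], and clustering coresets also apply [FL11, CSS21]. However, the gain can be smaller than the clustering cost by a factor of order $k$. Dimension-free coreset bounds, used directly, therefore need at least order $k^2/\varepsilon^2$ points to preserve the gain. The Bregman coresets of [LBK16] cover entropy when the class probabilities are bounded away from zero. All these methods take the stamp points as input.

For streams of records, Pham, Ta and Vu [PTV24] find a categorical split with additive error $\varepsilon$ in the misclassification rate, using $\tilde O(n/\varepsilon)$ space. The bounds of [TV26] concern numerical thresholds. Guha, Indyk and McGregor [GIM08] show that relative approximation of common information divergences needs space linear in the domain size. We measure space in terms of $N$, and obtain a square-root bound even when $n$ is of order $N$.

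We use several known techniques. Our chaining argument follows the pattern of [Rud99, SST10, JLLS24]; see [AMOP26] for dimension-free sampling of regularized losses. We draw the sample by precision sampling [AKO11], which is applied to matrix rows and ReLU losses in [MO24]. Our lower bound hides small counts under large balanced ones, as in [GIM08]. It composes a gap problem with set disjointness, as in [WZ14], and uses inequalities from [BJKS04, HLPS19].

### Main Results

A *scan* reads the records in an arbitrary order. A word has $O(\log N)$ bits and holds a conditional value; longer values can be replaced by fingerprints. The notation $\tilde O$ hides a fixed power of $\log N$. We assume that $N$ is known and exceeds an absolute constant.

**Theorem 1.1** *Fix any of the three criteria, and let $N^{-1/2}\le\varepsilon\le1/2$. Let $\alpha$ be a given upper bound on the imbalance of some optimal segmentation; $\alpha=2N$ is always valid. Put*
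$$s=\min\{\sqrt{kN}/\varepsilon,\ k\sqrt\alpha/\varepsilon^2\}.$$
*There is a randomized algorithm that, with probability at least $9/10$, returns a hyperplane rule whose gain is at least $1-\varepsilon$ times the optimum, and estimates the optimum within a factor $1\pm\varepsilon$.*

- *The rule is computed from the class totals and a weighted sample of $\tilde O(k/\varepsilon^2)$ finest tests.*
- *The algorithm uses four scans and $\tilde O(s+k^2/\varepsilon^2)$ words, or two scans and $\tilde O(ks)$ words.*
- *Its running time is $\tilde O(N)+O(\varepsilon^{-1}\log^4N)^k\cdot\tilde O(k^2/\varepsilon^2)$.*

The gini gain is at most 1, so this implies additive error $\varepsilon$, with no term in $\alpha$.

**Theorem 1.2** *There are constants $\varepsilon_0,C>0$ for which the following hold for each criterion. Suppose that an algorithm makes $r$ scans of any relation with at most $N$ records and at most $k\ge2$ classes. Suppose that with probability $9/10$ its final memory describes a rule attaining $1-\varepsilon$ times the optimum.*

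*(a) If $\varepsilon\le\varepsilon_0$ and $N\ge Ck^3\varepsilon^{-3}\log k$, it needs $\Omega\big(\sqrt{kN/\log k}\,/(r\varepsilon)\big)$ bits.*

*(b) Under the conditions of (a), if it need only succeed when some optimum has imbalance at most $\alpha$, where $\alpha\ge C/\varepsilon$, it still needs $\Omega\big(\min\{\sqrt N/\varepsilon,\sqrt\alpha/\varepsilon^2\}/r\big)$ bits.*

*(c) If $r=1$, it needs $\Omega(N)$ bits, even for $k=2$ and $\varepsilon=1/3$.*

In the range of (a), the space complexity is thus $\tilde\Theta(\sqrt{kN}/\varepsilon)$ for every fixed $r\ge4$. For fixed $k$ the same holds for every fixed $r\ge2$, and the dependence on $\alpha$ is optimal in the range of (b).

## 2 Optimization Problem of Binary Segmentation

We write $\ell=\ln N$, and $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$.

### 2.1 Stamp Points and Deviations

We ignore values and classes that do not occur. Let $p$ be the class distribution of the relation, so that $p_a\ge1/N$. The *weight* and the *deviation* of a value $c$ are
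$$w_c=\|x_c\|_1\ge1,\qquad d_c=x_c-w_cp.$$
For a set $U$ of values, $x(U)$, $w(U)$ and $d(U)$ denote the corresponding sums. The deviations of all values sum to zero.

### 2.2 Criteria for Segmentation

Put $\mu_a=1$ for gini, and $\mu_a=p_a$ for $\chi^2$ and entropy. Put $\iota=1$ for entropy, and $\iota=0$ otherwise. Define $\varphi(\emptyset)=0$ and
$$\varphi(U)=\sum_a\frac{d_a(U)^2}{\mu_aw(U)}\quad(\iota=0),\qquad \varphi(U)=\sum_ax_a(U)\ln\frac{x_a(U)}{w(U)p_a}\quad(\iota=1).$$
Then $g(T)=\varphi(T)+\varphi(\bar T)$ is $N$ times the gini gain, the $\chi^2$ value, or $N$ times the entropy gain. Let $G=\max_Tg(T)$.

If all deviations vanish, every test is optimal, so assume otherwise. A nonzero coordinate of a deviation has absolute value at least $1/N$. This gives $G\ge N^{-3}$, using Pinsker's inequality for entropy. The $\chi^2$ version of $\varphi(U)$ dominates the other two and is at most $Nw(U)$. Hence
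$$N^{-3}\le G\le N^2.$$

**Example 2.1** Let $M=100m$. Take $m$ values with stamp point $(M+1,M)$, $m$ with $(M,M+1)$, one with $(1,0)$, and one with $(0,1)$. Isolating one of the last two gives $\chi^2>1$. A test with heavy values on both sides gives $\chi^2<0.1$. Yet all $2m+2=\Theta(\sqrt N)$ deviations have the same length. We will see that an important value cannot be hidden among many more than $\sqrt N$ others in this way.

**Lemma 2.1** *For every set $U$ there are numbers $q_a\ge0$ with $\sum_aq_a\le\varphi(U)\le G$ and*
$$|d_a(U)|\le\iota q_a+2\sqrt{q_a\mu_aw(U)}\le3\sqrt{q_a\mu_aN}.$$

**Proof:** Omit $U$ from the notation. If $\iota=0$, take $q_a=d_a^2/(\mu_aw)$. For entropy take $q_a=(\sqrt{x_a}-\sqrt{wp_a})^2$. Then $\sum q_a\le\varphi$, because relative entropy dominates squared Hellinger distance. Moreover,
$$|d_a|=\sqrt{q_a}\,(\sqrt{x_a}+\sqrt{wp_a})\le q_a+2\sqrt{q_awp_a},$$
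and $q_a\le\max(x_a,wp_a)\le Np_a$. □

### 2.3 Dual Form of the Objective Functions

For $\theta\in\mathbb R^k$ define
$$\psi(\theta)=\tfrac14\sum_a\mu_a\theta_a^2\quad(\iota=0),\qquad\psi(\theta)=\sum_ap_a(e^{\theta_a}-1-\theta_a)\quad(\iota=1),$$
and let $\mathcal L(U,\theta)=\langle\theta,d(U)\rangle-w(U)\psi(\theta)$. Maximizing each coordinate separately gives $\sup_\theta\mathcal L(U,\theta)=\varphi(U)$. The maximizer is $\theta_a^*=2d_a/(\mu_aw)$ if $\iota=0$. For entropy it is $\theta_a^*=\ln(x_a/(wp_a))$, possibly $-\infty$.

Let
$$H(z,t)=\sum_c\big(\langle z,d_c\rangle-tw_c\big)_+.$$
For a pair $(\theta,\theta')$ with $\psi(\theta)\ge\psi(\theta')$, put
$$F=H\big(\theta-\theta',\psi(\theta)-\psi(\theta')\big)-N\psi(\theta'),\qquad P=N\psi(\theta')+N\psi(\theta)/\alpha.$$
Since $d(\bar T)=-d(T)$, we have $F=\max_T[\mathcal L(T,\theta)+\mathcal L(\bar T,\theta')]$. The maximum is attained by the test
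$$\langle\theta-\theta',d_c\rangle>\big(\psi(\theta)-\psi(\theta')\big)w_c.\tag{1}$$
Both sides are linear in $x_c$. Thus (1) is a hyperplane rule, and it satisfies $g\ge F$. The quantity $P$ will serve as a penalty on pairs for which $F$ is hard to estimate.

Let $\Lambda=6\ell$ and $\delta=\sqrt\varepsilon/(4\Lambda)$. Put $R_0=\Lambda$ for entropy and $R_0=2N$ otherwise. Let $\mathcal Q$ consist of $0$ and those numbers $\pm R_0(1-\delta)^j$, $j\ge0$, whose absolute value is at least $N^{-3}$. Then $|\mathcal Q|\lesssim\ell^2/\sqrt\varepsilon$. A *candidate* is a pair $\theta,\theta'\in\mathcal Q^k$ with $\psi(\theta)\ge\psi(\theta')$.

**Lemma 2.2** *(a) Every $\theta\in\mathcal Q^k$ satisfies $\sum_a\mu_a\theta_a^2\le2\Lambda\psi(\theta)$.*

*(b) Some candidate has $F\ge(1-\varepsilon/2)G$ and $P\lesssim\ell G$.*

**Proof:** Part (a) is immediate if $\iota=0$. For entropy it follows from $e^u-1-u\ge u^2/(2+|u|)$.

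For (b), let $U$ be a side of an optimal test of imbalance at most $\alpha$. Every finite nonzero $\theta_a^*$ has absolute value in $[N^{-2}/2,R_0]$. Round it toward zero to $\theta_a\in\mathcal Q$, so that $u=\theta_a^*-\theta_a$ satisfies $|u|\le\delta|\theta_a^*|$. Round $-\infty$ to $-\Lambda$. Let $q_a$ be as in the proof of Lemma 2.1.

If $\iota=0$, coordinate $a$ of $\mathcal L$ loses at most $\delta^2q_a$, and $w\psi(\theta)\le\varphi(U)$.

For entropy with $x_a>0$, the loss is $x_a(e^{-u}-1+u)\le x_au^2$. We have $q_a=x_a(1-e^{-\theta_a^*/2})^2$, and $|y|\le(2+|y|)\,|1-e^{-y/2}|$ for all real $y$. So the loss is at most $\delta^2(2+\Lambda)^2q_a\le\varepsilon q_a/4$. If $x_a=0$, the loss is $wp_aN^{-6}$.

Next, $e^y-1-y\lesssim\Lambda(e^{y/2}-1)^2$ for $y\ge-\Lambda$. Since $\theta_a$ lies between $0$ and $\theta_a^*$, we also have $wp_a(e^{\theta_a/2}-1)^2\le q_a$. Hence $w(U)\psi(\theta)\lesssim\ell G$ for all three criteria.

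Apply this to both sides and order the two vectors by $\psi$. The total loss is at most $\varepsilon G/4+N^{-5}\le\varepsilon G/2$. One side has weight at least $N/2$, so the smaller $\psi$ is $O(\ell G/N)$. Both sides have weight at least $N/\alpha$, so the larger $\psi$ is $O(\ell G\alpha/N)$. □

## 3 Algorithms

### 3.1 Preparation

Let $\mathcal T$ be the set of powers of two in $[N^{-8},2N^6]$. It has $O(\ell)$ members, which we call *scales*. Every nonzero value of $\psi$ on $\mathcal Q^k$ lies in $(\tau/2,\tau]$ for some scale $\tau$. For $\tau\ge0$ define
$$|d|_\tau^2=\sum_a\frac{d_a^2}{\mu_a+\iota\tau/k},\qquad Z_\tau=\Big\{z:\sum_a\mu_az_a^2\le\tau,\ \ \iota\|z\|_\infty\le1\Big\}.$$
The term $\iota\tau/k$ limits the influence of rare classes under the entropy criterion. For $z\in Z_\tau$, the Cauchy–Schwarz inequality and Lemma 2.1 give
$$|\langle z,d\rangle|\le\sqrt{2\tau}\,|d|_\tau,\qquad|\langle z,d(U)\rangle|\le G+2\sqrt{\tau Gw(U)}.\tag{2}$$

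For $\tau\in\mathcal T$, define the *adjusted weight* and the *score* of $c$ by
$$\omega_c(\tau)=\max\Big\{w_c,\frac{|d_c|_\tau}{\sqrt{k\tau}}\Big\},\qquad\sigma_c(\tau)=\frac{|d_c|_\tau^2}{\omega_c(\tau)}=\min\Big\{\frac{|d_c|_\tau^2}{w_c},\sqrt{k\tau}\,|d_c|_\tau\Big\}.$$
Put $\sigma_c=\max_{\tau\in\mathcal T}\sigma_c(\tau)$ and $D=\sum_c|d_c|_0$.

**Lemma 3.1** *For every scale $\tau$,*
$$D\lesssim\sqrt{kGN},\qquad\sum_c\big(\omega_c(\tau)-w_c\big)\lesssim G/\tau,\qquad\sum_c\sigma_c(\tau)\lesssim kG\ell.$$
*In particular, $\sum_c\sigma_c\lesssim kG\ell^2$.*

**Proof:** Let $r_a$ be independent random signs. Khintchine's inequality states that $\mathbb E|\sum_ar_av_a|\ge\|v\|_2/\sqrt3$.

First take $z_a=r_a/\sqrt{\mu_a}$. Split the values by the sign of $\langle z,d_c\rangle$ and apply Lemma 2.1 to each part. This gives $\sum_c|\langle z,d_c\rangle|\le6\sqrt{kGN}$. Taking expectations proves the first bound.

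Next let $B_\rho=\{c:|d_c|_\tau>\rho w_c\}$ and $D_\rho=\sum_{c\in B_\rho}|d_c|_\tau$. The vector with coordinates $z_a=r_a\sqrt{\tau/k}\big/\sqrt{\mu_a+\iota\tau/k}$ lies in $Z_\tau$. Split $B_\rho$ by sign, apply (2), and take expectations:
$$D_\rho\lesssim G\sqrt{k/\tau}+\sqrt{kG\,w(B_\rho)}\le G\sqrt{k/\tau}+\sqrt{kGD_\rho/\rho}.$$
Consequently $D_\rho\lesssim kG/\rho$ for $0<\rho\le\sqrt{k\tau}$. The second sum in the lemma is at most $D_\rho/\rho$ at $\rho=\sqrt{k\tau}$, which proves the second bound.

Finally, since $D_\rho\le D$,
$$\sum_c\sigma_c(\tau)=\int_0^{\sqrt{k\tau}}D_\rho\,d\rho\lesssim\int_0^{\sqrt{k\tau}}\min\{\sqrt{kGN},kG/\rho\}\,d\rho\lesssim kG\ell.\qquad\Box$$

### 3.2 Sampling Algorithm

Set $\gamma=c_0\varepsilon/\ell$ and $\lambda=C_1\ell^{13}/\varepsilon^2$. Here $c_0$ is a small constant, and $C_1$ is a large constant chosen afterwards. Suppose that each value $c$ has been sampled independently with a known probability $\pi_c$. Define
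$$\hat H(z,t)=\sum_{c\text{ sampled}}\pi_c^{-1}\big(\langle z,d_c\rangle-tw_c\big)_+,$$
and define $\hat F$ from $\hat H$ as $F$ is defined from $H$.

**Algorithm 3.1**

1. For each candidate, compute $\hat F-\gamma P$ from the sample.
2. Return the rule (1) of the best candidate, and return its value $\hat F-\gamma P$ as the estimate of $G$.

We ignore rounding in this search. Additive precision $N^{-O(1)}$ suffices, because $G\ge N^{-3}$.

#### Performance Guarantee for the Sampling Algorithm

A union bound over the candidates would cost an extra factor $k$ in the sample size. The next lemma avoids it.

**Lemma 3.2** *Let $u_1,\dots,u_m$ be Euclidean unit vectors, where $m\le N$, and let $\beta_i,b_i>0$. Consider a family of pairs $(v,t)$ with $\|v\|_2\le1$ and $t\ge0$. Suppose that each pair satisfies $\sum_{i:\langle v,u_i\rangle>tb_i}\beta_i^2\le W$. Then, for independent random signs $r_i$,*
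$$\mathbb E\sup_{(v,t)}\Big|\sum_ir_i\beta_i\big(\langle v,u_i\rangle-tb_i\big)_+\Big|\lesssim\sqrt W\,\ell^{3/2}.$$

**Proof:** Associate with each pair the vector $f\in[0,1]^m$ given by
$$f_i=(\langle v,u_i\rangle-tb_i)_+=(\langle v,u_i\rangle-\min\{1,tb_i\})_+.$$
By the hypothesis on supports, any two such vectors satisfy
$$\sum_i\beta_i^2(f_i-f_i')^2\le2W\|f-f'\|_\infty^2.\tag{3}$$

The dual Sudakov inequality [LT91, §3.3] states that, for any seminorm, the Euclidean unit ball is covered by $\exp(O(M^2/\rho^2))$ seminorm balls of radius $\rho$. Here $M$ is the mean seminorm of a standard Gaussian vector. For the seminorm $\max_i|\langle v,u_i\rangle|$ we have $M\lesssim\sqrt\ell$. The curve $t\mapsto(\min\{1,tb_i\})_i$ has length at most $m$, so $1+m/\rho$ balls of radius $\rho$ cover it in the maximum norm.

For $\rho\le1$, our family of vectors therefore has a $\rho$-net in the maximum norm of size $\exp(O(\ell/\rho^2))$, with centers in the family. Start at zero and chain through the nets with $\rho=2^{-j}$ until $\rho\le m^{-1/2}$.

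By (3), step $j$ takes the maximum of $\exp(O(4^j\ell))$ random sign sums, each of variance $O(4^{-j}W)$. It contributes $O(\sqrt{W\ell})$ in expectation. There are $O(\ell)$ steps, and the remainder is $O(\sqrt W)$ by (3) and Cauchy–Schwarz. □

**Lemma 3.3** *Fix a scale $\tau$, and let $\Gamma\ge G$ and $0<\eta\le1$. Suppose that $\pi_c\ge\min\{1,\ell^3\sigma_c(\tau)/(\eta^2\Gamma)\}$ for all $c$. Put*
$$\Delta(t)=\mathbb E\sup_{z\in Z_\tau,\ t'\ge t}|\hat H(z,t')-H(z,t')|.$$
*Then $\Delta(0)\lesssim\eta(\Gamma+\tau N)$, and $\Delta(t)\lesssim\eta\Gamma\tau/t$ for $0<t\le\tau$.*

**Proof:** Values with $d_c=0$ or $\pi_c=1$ cause no error. For the others, symmetrization bounds $\Delta(t)$ by twice the expected supremum of the sampled sum with random signs.

Condition on the sample. Rescaling coordinates as in (2), write $\langle z,d_c\rangle=\sqrt{2\tau}\,|d_c|_\tau\langle v,u_c\rangle$ with $\|v\|_2\le1=\|u_c\|_2$. Lemma 3.2 applies with
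$$\beta_c^2=\frac{2\tau|d_c|_\tau^2}{\pi_c^2}\le\frac{2\tau\eta^2\Gamma}{\ell^3}\cdot\frac{\omega_c(\tau)}{\pi_c}.$$

Let $W_t$ be the supremum, over $z\in Z_\tau$, of the sum of $w_c/\pi_c$ over sampled values with $\langle z,d_c\rangle>tw_c$. Jensen's inequality and the second bound of Lemma 3.1 give
$$\Delta(t)\lesssim\eta\sqrt{\tau\Gamma\,(G/\tau+\mathbb EW_t)}.\tag{4}$$
Since $\mathbb EW_0\le N$, the bound on $\Delta(0)$ follows.

Now let $0<t\le\tau$. Each value counted in $W_t$ contributes at least $tw_c/(2\pi_c)$ to $\hat H(z,t/2)$. By (2),
$$H(z,t/2)\le\max_{w\ge0}\big(G+2\sqrt{\tau Gw}-tw/2\big)\le3\tau\Gamma/t.$$
Hence $\mathbb EW_t\le(2/t)\big(3\tau\Gamma/t+\Delta(t/2)\big)$.

Put $f(t)=t\Delta(t)/(\tau\Gamma)$. Then (4) gives $f(t)\lesssim\eta\sqrt{1+f(t/2)}$. The supremum $f^*$ of $f$ on $(0,\tau]$ is finite, being at most $\Delta(0)/\Gamma$. It satisfies $f^*\lesssim\eta\sqrt{1+f^*}$, and so $f^*\lesssim\eta$. □

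Define
$$\Gamma_\tau=G+\tau N/\alpha,\qquad\pi_c^*=\min\Big\{1,\ \lambda\max_{\tau\in\mathcal T}\frac{\sigma_c(\tau)}{\Gamma_\tau}\Big\}.$$
Since $\pi_c^*\le\lambda\sigma_c/G$, Lemma 3.1 gives $\sum_c\pi_c^*\lesssim\lambda k\ell^2=\tilde O(k/\varepsilon^2)$.

**Theorem 3.1** *Suppose that $\pi_c\ge\pi_c^*$ for all $c$. Except with probability $O(C_1^{-1/2}/\ell)$, Algorithm 3.1 returns a rule with $g\ge(1-\varepsilon)G$ and an estimate in $[(1-\varepsilon)G,(1+\varepsilon)G]$.*

**Proof:** Let $\Xi$ be the maximum of $|\hat F-F|/(G+P)$ over all candidates. Lemma 3.3 applies at each scale with $\Gamma=\Gamma_\tau$ and $\eta=\sqrt{\ell^3/\lambda}$.

The candidate $(0,0)$ has no error. Consider the candidates with $\psi(\theta)\in(\tau/2,\tau]$, and put
$$z=\frac{\theta-\theta'}{2\Lambda},\qquad t=\frac{\psi(\theta)-\psi(\theta')}{2\Lambda}.$$
Lemma 2.2(a) gives $z\in Z_\tau$. By homogeneity, $\hat F-F=2\Lambda(\hat H-H)(z,t)$. There are two cases.

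- If $\psi(\theta')\le\tau/4$, then $t\ge\tau/(8\Lambda)$ and $G+P\ge\Gamma_\tau/2$. These candidates contribute $O(\eta\ell^2)$ to $\mathbb E\Xi$.
- If $\psi(\theta')>\tau/4$, then $G+P\ge(\Gamma_\tau+\tau N)/4$. By the bound on $\Delta(0)$, these candidates contribute $O(\eta\ell)$.

Summing over the scales gives $\mathbb E\Xi\lesssim\eta\ell^3=\varepsilon/(\sqrt{C_1}\,\ell^2)$. By Markov's inequality, $\Xi\le\gamma$ except with the stated probability.

Suppose that $\Xi\le\gamma$. Let $F^*,P^*$ belong to the candidate of Lemma 2.2(b). The chosen candidate satisfies
$$F+\gamma G\ \ge\ \hat F-\gamma P\ \ge\ F^*-\gamma G-2\gamma P^*.$$
For small $c_0$ we have $2\gamma(G+P^*)\le\varepsilon G/2$. Both claims follow, since $F\le g\le G$. □

### 3.3 Scanning Algorithm

#### 3.3.1 Sampling by Deviation

A score involves division by $w_c$, and we cannot store all the weights. Deviations, however, are linear in the data. The next lemma shows that a moderately large sample drawn by deviation alone can be thinned to the sample that we need.

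**Lemma 3.4** *For $s_0=C\min\{\sqrt{\lambda kN},\lambda k\sqrt\alpha\}=\tilde O(s)$, with $C$ a large constant, every $c$ satisfies $\pi_c^*\le s_0|d_c|_0/D$.*

**Proof:** Since $w_c\ge1$, we have $\sigma_c(\tau)\le|d_c|_0^2$. Using $\min\{1,y^2\}\le y$ and $D\lesssim\sqrt{kGN}$, we get
$$\pi_c^*\le\sqrt{\lambda/G}\,|d_c|_0\lesssim\sqrt{\lambda kN}\,|d_c|_0/D.$$
Also $\sigma_c(\tau)\le\sqrt{k\tau}\,|d_c|_0$ and $\Gamma_\tau\ge\sqrt{G\tau N/\alpha}$. Therefore
$$\pi_c^*\le\lambda\sqrt{k\alpha/(GN)}\,|d_c|_0\lesssim\lambda k\sqrt\alpha\,|d_c|_0/D.\qquad\Box$$

#### 3.3.2 Drawing the Sample

We use two known linear sketches of an integer vector $v$ whose dimension and entries are $N^{O(1)}$. Both take $\tilde O(1)$ time per update and fail with probability at most $1/N$.

- With $\tilde O(1)$ words, one obtains a number in $[\|v\|_1/2,\|v\|_1]$ [Ind06].
- With $\tilde O(1/\phi)$ words and decoding time, one obtains a list of $\tilde O(1/\phi)$ indices containing every *heavy hitter*, that is, every $i$ with $|v_i|\ge\phi\|v\|_1>0$ [LNNT16].

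We also use an $h\times k$ matrix $A$ of random signs, where $h=O(\ell)$. For $\tau\in\mathcal T\cup\{0\}$, let $M_\tau$ be the diagonal matrix with entries $(\mu_a+\iota\tau/k)^{-1/2}$, rounded to powers of two. Put $y_c(\tau)=AM_\tau d_c$.

By the Johnson–Lindenstrauss lemma for sign matrices [Ach03], with probability $0.99$ every $\|y_c(\tau)\|_2/\sqrt h$ is within a factor 4 of $|d_c|_\tau$. Let $\nu_c=\|y_c(0)\|_1$ and $V=\sum_c\nu_c$. On this event,
$$|d_c|_0/D\le16\sqrt h\,\nu_c/V.\tag{5}$$

A record with value $c$ and class $a$ adds $AM_\tau(e_a-p)$ to $y_c(\tau)$. These increments occupy $\tilde O(k)$ words. After a common scaling, they are integers of size $N^{O(1)}$.

Put $s_1=16\sqrt h\,s_0$. Give each value a random multiplier $K_c\in\{1,2,4,\dots,2^J\}$ with $\Pr(K_c\ge2^j)=2^{-j}$, where $J$ is a sufficiently large multiple of $\log N$. For now, the multipliers are independent.

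**Algorithm 3.2**

1. *First scan.* Compute $p$.
2. *Second scan.* Sketch each of the $h$ coordinates separately. Obtain $\tilde V\in[V/2,V]$, and list the heavy hitters of the vectors $(K_cy_{c,i}(0))_c$, with $1/\phi=400s_1h(J+1)$.
3. *Third scan.* For each listed $c$, compute $w_c$ and all $y_c(\tau)$. Then proceed as follows.
   - (a) Let $\bar\pi_c$ be $\min\{1,s_1\nu_c/\tilde V\}$ rounded up to a power of two, or $0$ if $\nu_c=0$. Retain $c$ if $K_c\bar\pi_c\ge1$.
   - (b) From the norm estimates, compute $\tilde\sigma_c$ with $\sigma_c\le\tilde\sigma_c\lesssim\sigma_c$.
   - (c) For each power of two $\Gamma\in[N^{-3}/2,N^2]$, put $\pi_c^\Gamma=\min\{\bar\pi_c,\lambda\tilde\sigma_c/\Gamma\}$. Form a sample by keeping each retained $c$ independently with probability $\pi_c^\Gamma/\bar\pi_c$.
   - (d) Select the smallest $\Gamma$ whose sample has at most $C\lambda k\ell^2$ members.
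4. *Fourth scan.* Compute the stamp points of the selected sample, and run Algorithm 3.1.

**Proof of Theorem 1.1:** Condition on a successful matrix $A$ and a successful estimate $\tilde V$. The numbers $\bar\pi_c$ and $\tilde\sigma_c$ are then defined for all values, listed or not, and do not depend on the multipliers. By (5) and Lemma 3.4, $\bar\pi_c\ge\pi_c^*$. Also $\sum_c\bar\pi_c\le4s_1$, and every nonzero $\bar\pi_c$ is at least $2^{-J}$. So the set $\mathcal A=\{c:K_c\bar\pi_c\ge1\}$ contains each $c$ independently with probability $\bar\pi_c$.

*The list contains $\mathcal A$.* If $c\in\mathcal A$, then $K_c\nu_c\ge V/(4s_1)$. Some coordinate of $K_cy_c(0)$ therefore has absolute value at least $V/(4s_1h)$. By Markov's inequality, $\sum_cK_c\nu_c\le100(J+1)V$ with probability $0.99$. In that case every member of $\mathcal A$ is a heavy hitter.

*The selected sample is good.* For each $\Gamma\le G$ we have $\pi_c^\Gamma\ge\pi_c^*$. There are $O(\ell)$ such $\Gamma$. For large $C_1$, with probability $0.99$ the conclusion of Theorem 3.1 holds for all the corresponding thinnings of $\mathcal A$.

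For the $\Gamma$ in $(G/2,G]$, the expected sample size is $O(\lambda k\ell^2)$ by Lemma 3.1. This sample passes step (d) with probability $0.99$, and then the selected $\Gamma$ is at most $G$.

*The multipliers fit in memory.* Replace independence by $\kappa$-wise independence, where $\kappa=\lceil Cs_1\rceil$. For a set $B$ with $|B|<\kappa$, the Bonferroni inequalities give, under either law,
$$\Big|\Pr(\mathcal A=B)-\sum_{B'\supseteq B,\ |B'|<\kappa}(-1)^{|B'\setminus B|}\prod_{c\in B'}\bar\pi_c\Big|\le\sum_{B'\supseteq B,\ |B'|=\kappa}\ \prod_{c\in B'}\bar\pi_c.$$
The right sides sum to at most $(8s_1)^\kappa/\kappa!$, which also bounds $\Pr(|\mathcal A|\ge\kappa)$. Hence the law of $\mathcal A$ changes by at most $0.01$ in total variation. The bound on $\sum K_c\nu_c$ did not use independence.

A random polynomial of degree less than $\kappa$ over a field of size $2^{O(\ell)}$ supplies such multipliers in $\tilde O(s)$ words. Fast multipoint evaluation on batches of $\kappa$ records takes $\tilde O(1)$ time per record. The failure probabilities above sum to less than $1/10$.

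*Resources.* The first three scans use $\tilde O(s+k)$ words, and the last uses $\tilde O(k^2/\varepsilon^2)$. Each record takes $\tilde O(1)$ time. There are at most $|\mathcal Q|^{2k}=O(\ell^4/\varepsilon)^k$ candidates, each evaluated in $\tilde O(k^2/\varepsilon^2)$ time.

*Two scans.* Each vector sketched in step 2 is a linear combination of the $k$ vectors $(x_{c,a})_c$, or of the $k$ vectors $(K_cx_{c,a})_c$. The coefficients depend only on $A$ and $p$. Sketch these vectors during the first scan, and combine the sketches afterwards. During the second scan, compute the whole stamp point of every listed value. This supplies all the data for steps 3 and 4 in $\tilde O(ks)$ words. □

## 4 Lower Bounds

Alice holds the first part of the relation and Bob holds the second. An algorithm with $r$ scans and $S$ bits of memory gives a protocol with $Q\le2rS$ bits of communication. We make the random bits public, so that they and the transcript determine the output rule. In our instances $p$ is uniform. The gini and $\chi^2$ criteria are then proportional, so we treat only $\chi^2$ and entropy.

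### 4.1 Hard Databases

Fix a small constant $\zeta$ and a large integer $C_0$. Assume $\varepsilon\le\varepsilon_0=\zeta^2$. Put $\rho=\varepsilon/\zeta$, so that $\rho^2\le\varepsilon$, and let $m=\lceil C\varepsilon^{-2}\ln(2k)\rceil$. Let $L$ be a multiple of $k$ with $L^2\ge1/\varepsilon$. Put $M=C_0L$ and $N'=4MkmL$.

Each class has $m$ *groups*, each consisting of $L$ conditional values called *slots*. For every slot, Alice has a bit $X$ and Bob has a bit $Y$.

- If $X=1$, Alice gives the slot one record of its class.
- If $Y=0$, Bob gives the slot $M/k$ records of every class.

Both players also put records on one *padding value*. Alice does so until she has supplied exactly $mL$ records of each class. Bob adds equally many records of each class until the total is $N'$. Thus $p$ is uniform, and the padding value has weight at least $N'/2$. A slot with bits $11$ is *pure*: it holds a single record.

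For a set $\mathcal H$ of classes, draw the bits as follows, independently for all groups. One uniformly chosen slot of each group is *special*. Its two bits are unbiased, with correlation $0$ if the class is in $\mathcal H$ and $-\rho$ otherwise. In each other slot, independently, a fair *selector* chooses one bit to be zero, and the remaining bit is unbiased.

Let $m_a$ be the number of pure slots of class $a$. Call the instance *typical* if, for every class $a$,
$$\big|4m_a/m-(1-\rho\,\mathbf 1[a\notin\mathcal H])\big|\le\varepsilon,$$
and each of the patterns $10$ and $00$ occurs in at least $mL/20$ slots of the class. By Chernoff's bound, this has probability at least $0.99$.

For entropy we consider only $k=2$ and $k\ge k_0$, where $k_0$ is a large constant. The two-class instances cover the remaining $k$, at the cost of a constant factor. For entropy with $k\ge k_0$, let $b$ be an integer maximizing $f(b)=b\ln(k/b)$, and put $b'=0.37k$. In the other cases put $b=b'=1$.

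Given a rule, let $B$ be the set of classes $a$ for which the rule separates the stamp point $e_a$ from $(M/k,\dots,M/k)$.

**Lemma 4.1** *If $|\mathcal H|=b$, the instance is typical, and the rule has $g\ge(1-\varepsilon)G$, then $|B\cap\mathcal H|\ge0.95b$ and $|B|\le b'$.*

**Proof:** Let $\Phi(B)$ be the value of $\varphi$ on the pure slots of the classes in $B$. With $W=\sum_{a\in B}m_a$,
$$\Phi(B)=\frac kW\sum_{a\in B}m_a^2-W\quad(\chi^2),\qquad\Phi(B)=\sum_{a\in B}m_a\ln\frac{km_a}W\quad(\text{entropy}).$$
In every case $G\ge\Phi(\mathcal H)\gtrsim km$.

If $y$ is the vector of class counts of Alice's records in a set $U$, then $\varphi(U)\le k\|y\|_2^2/w(U)$ for both criteria. The side containing the padding value thus has $\varphi\le km/(2C_0)$.

Suppose that the other side contains a slot with $Y=0$. Let $j$ be the number of classes whose $10$ slots it contains. Equal stamp points go to the same side, so its weight is at least $\max\{j,1\}MmL/20$. Also $\|y\|_2^2\le j(mL)^2+km^2$. Hence it has $\varphi\le40km/C_0$. For large $C_0$ this contradicts $g\ge G/2$.

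That side therefore consists exactly of the pure slots of $B$. Its complement has $\varphi\le k\cdot km^2/(N'/2)\le\varepsilon km$. Consequently
$$\Phi(B)\ge(1-O(\varepsilon))\Phi(\mathcal H),\tag{6}$$
where the implied constant does not depend on $\zeta$.

*The criterion $\chi^2$.* We have $\Phi(B)\le(k-1)\sum_Bm_a^2/W$, with equality for singletons. If $B\ne\mathcal H$ is nonempty, at least a third of $W$ comes from classes outside $\mathcal H$. Then $\Phi(B)\le(1-\rho/3+O(\varepsilon))\Phi(\mathcal H)$. For small $\zeta$, (6) forces $B=\mathcal H$.

*Entropy with $k=2$.* We have $\Phi(\{a\})=m_a\ln2$ and $\Phi(\{1,2\})=O(\rho^2m)$. Again $B=\mathcal H$.

*Entropy with $k\ge k_0$.* The distribution $(m_a/W)_{a\in B}$ has relative entropy $O(\rho^2)=O(\varepsilon)$ from the uniform distribution on $B$. Writing $u=|B\setminus\mathcal H|/|B|$, we obtain
$$\Phi(B)=\tfrac m4\big(f(|B|)(1-\rho u)+O(\varepsilon k)\big).$$
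Since $f(|B|)\le f(b)=\Theta(k)$, (6) gives $u=O(\zeta)$ and $f(|B|)\ge(1-O(\varepsilon))f(b)$. The function $x\ln(1/x)$ has its unique maximum at $1/e<0.37$. For small $\zeta$ and large $k_0$, both $|B|/k$ and $b/k$ are as close to $1/e$ as we wish. The claims follow. □

### 4.2 Communication Cost

Let $\mathsf h$ denote Hellinger distance. We use three known facts about the transcript $\Pi$ of a protocol with private coins.

- **(F1)** If $\Pi$ has law $\Pi^0$ or $\Pi^1$ according to a fair bit, its mutual information with that bit is $\gtrsim\mathsf h^2(\Pi^0,\Pi^1)$ [BJKS04].
- **(F2)** If each player's input is one bit, the four transcript laws satisfy $\mathsf h(\Pi^{00},\Pi^{11})=\mathsf h(\Pi^{01},\Pi^{10})$ [BJKS04].
- **(F3)** Let the inputs be independent pairs of unbiased bits with correlation $\pm\rho$. The relative entropy of the transcript law from its law under correlation $0$ is at most $\rho^2I(\Pi;X,Y)$, where the information is computed under the correlated law [HLPS19, inequality (10)].

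Let $\mathcal P_{\mathcal H}$ be the joint law of the public coins and the transcript on our random instance.

**Lemma 4.2** *For every protocol with $Q$ bits of communication and every $\mathcal H$,*
$$\sum_{a\notin\mathcal H}\mathrm{KL}\big(\mathcal P_{\mathcal H}\,\|\,\mathcal P_{\mathcal H\cup\{a\}}\big)\lesssim\rho^2Q/L.$$

**Proof:** Fix the public coins; we average over them at the end. Let $J_i$ be the position of the special slot in group $i$, and let $Z_i$ be its pair of bits. Let $E$ be the selectors, drawn for all slots and unused in the special ones. All information quantities refer to the distribution for $\mathcal H$.

Let $\Pi_{ij}^v$ be the transcript law given $J_i=j$, $Z_i=v$, and $(E,J_{-i},Z_{-i})$. It does not depend on the selector of slot $(i,j)$. Put
$$\xi_{ij}=\mathbb E\big[\mathsf h^2(\Pi_{ij}^{00},\Pi_{ij}^{01})+\mathsf h^2(\Pi_{ij}^{00},\Pi_{ij}^{10})\big].$$

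The slots are independent given $(J,E,Z)$, so
$$Q\ge\sum_{i,j}I\big(\Pi;\text{bits of slot }(i,j)\mid J,E,Z\big).$$
Consider one term, conditioned on $J_i=j'\ne j$. Such positions have total probability at least $1/2$. By (F1), the term dominates a mean squared Hellinger distance, between setting slot $(i,j)$ to $00$ and setting it to $01$ or $10$ as its selector dictates.

Each value of $Z_i$ has probability at least $1/5$. At the cost of a constant factor, we may therefore average this distance under the law that slot $(i,j')$ would have if it were not special. Joint convexity of $\mathsf h^2$ then lets us remove the conditioning on the bits of that slot. The term is thus $\gtrsim\xi_{ij}$, and
$$\sum_{i,j}\xi_{ij}\lesssim Q.\tag{7}$$

Given $(J,E)$, the bits of ordinary slots act as private coins. By (F2) and the triangle inequality, all squared distances among the four laws $\Pi_{ij}^v$ are bounded by a constant times the expression inside $\xi_{ij}$.

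Each of these laws is at most 5 times their mixture under $Z_i$. Its relative entropy from the mixture is at most its $\chi^2$ divergence, and hence at most a constant times its squared Hellinger distance from the mixture. By convexity,
$$I(\Pi;Z_i\mid J,E,Z_{-i})\lesssim\frac1L\sum_j\xi_{ij}.\tag{8}$$

For $a\notin\mathcal H$, condition on $J$, $E$, and the special bits of the other classes. These variables have the same law for $\mathcal H$ and for $\mathcal H\cup\{a\}$. Apply (F3) to the special bits of class $a$. Convexity of relative entropy, the chain rule, and independence of the $Z_i$ give
$$\mathrm{KL}\big(\mathcal P_{\mathcal H}\,\|\,\mathcal P_{\mathcal H\cup\{a\}}\big)\le\rho^2\sum_{i\text{ in class }a}I(\Pi;Z_i\mid J,E,Z_{-i}).$$
Sum over $a$, and use (7) and (8). □

**Proof of Theorem 1.2(a) and (b):** Choose a uniform set $\mathcal H_0$ of $b-1$ classes and a uniform class $a\notin\mathcal H_0$. Consider the event that the output satisfies $|B|\le b'$ and $a\in B$.

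On the instance for $\mathcal H_0\cup\{a\}$, the class $a$ is a uniform member of that set. By Lemma 4.1, the event has probability at least $0.99\cdot0.9\cdot0.95>0.84$. On the instance for $\mathcal H_0$, the output is independent of $a$ given $\mathcal H_0$. The probability is then at most $b'/(k-b+1)\le0.6$.

By Pinsker's inequality, the average of $\mathrm{KL}(\mathcal P_{\mathcal H_0}\|\mathcal P_{\mathcal H_0\cup\{a\}})$ is $\Omega(1)$. There are $\Omega(k)$ choices of $a$, so Lemma 4.2 gives
$$Q=\Omega(kL/\varepsilon^2).$$

For (a), take $L=\Theta(\sqrt{N/(km)})$ with $N'\le N$. The hypothesis on $N$ allows $L$ to be a multiple of $k$ with $L^2\ge1/\varepsilon$. This gives $Q=\Omega(\sqrt{kN/\log k}/\varepsilon)$.

For (b), use two classes. Apply the proof of Lemma 4.1 to an optimal hyperplane rule on a typical instance. Its smaller side has $\Omega(m)$ records, so its imbalance is $O(N'/m)=O(L^2)$. We may therefore take $L^2=\Theta(\min\{\alpha,\varepsilon^2N\})$. □

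### 4.3 A Single Scan

**Proof of Theorem 1.2(c):** Alice has $\Theta(N)$ bits $X_j$, and Bob has an index $j$. If Bob is to find $X_j$ with probability $9/10$ from one message, that message needs $\Omega(N)$ bits [KNR99].

For each $j$, Alice inserts the class counts $(100,100)$, on value $j$ if $X_j=1$ and on a spare value otherwise. Bob inserts $(2,0)$ on value $j$. He inserts $(0,1)$ and $(100,101)$ on two new values.

The classes are equally frequent, so $\varphi\le(x_1-x_2)^2/w$. Every side with at least 200 records has $\varphi\le0.02$. Let $\varphi_0=1$ for $\chi^2$ and $\varphi_0=\ln2$ for entropy. The only possible smaller nonempty sides have counts $(2,0)$, $(0,1)$ and $(2,1)$. Their values are $2\varphi_0$, $\varphi_0$ and at most $1/3$.

If $X_j=0$, then $G\ge2\varphi_0$, and a rule that separates $(0,1)$ from $(100,101)$ has $g\le\varphi_0+0.02<2G/3$. If $X_j=1$, then $G\ge\varphi_0$, and a rule that does not separate them has $g\le0.04<2G/3$. So any rule with $g\ge2G/3$ reveals $X_j$. □

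## 5 Concluding Remarks

The additive gini guarantee of the Random Algorithm can be replaced by a relative guarantee for all three criteria, without building the table of stamp points. Two facts produce the square root. The total length of the deviations is $O(\sqrt{kGN})$, and every value that occurs has at least one record.

The method has limitations. The search is exponential in $k$, as in [MFM+98]. The sample grows as $\varepsilon^{-2}$ rather than $\varepsilon^{-1}$, since it is also used to evaluate the candidates. The output is a rule, so classifying a conditional value requires that value's class counts. The logarithmic factors are large, and we make no claim about practical speed. The exact dependence on $k$ for two or three scans remains open.

## References

- [Ach03] D. Achlioptas. Database-friendly random projections. *JCSS*, 2003.
- [AKO11] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
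- [AMOP26] M. Alishahi, A. Munteanu, S. Omlor, J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726.
- [BDKN92] D. Burshtein, V. Della Pietra, D. Kanevsky, A. Nádas. Minimum impurity partitions. *Ann. Statist.*, 1992.
- [BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- [Cho91] P. A. Chou. Optimal partitioning for classification and regression trees. *IEEE TPAMI*, 1991.
- [CSS21] V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. *STOC*, 2021.
- [FL11] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.
- [GIM08] S. Guha, P. Indyk, A. McGregor. Sketching information divergences. *Machine Learning*, 2008.
- [HLPS19] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.
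- [IKI94] M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.
- [Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*, 2006.
- [JLLS24] A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying generalized linear models. *STOC*, 2024.
- [KNR99] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.
- [LBK16] M. Lucic, O. Bachem, A. Krause. Strong coresets for hard and soft Bregman clustering with applications to exponential family mixtures. *AISTATS*, 2016.
- [LM18] E. Laber, L. Murtinho. Minimization of Gini impurity via connections with the k-means problem. arXiv:1810.00029.
- [LMM18] E. Laber, M. Molinaro, F. Mello Pereira. Binary partitions with approximate minimum impurity. *ICML*, 2018.
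- [LNNT16] K. G. Larsen, J. Nelson, H. L. Nguyen, M. Thorup. Heavy hitters via cluster-preserving clustering. *FOCS*, 2016.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [MFM+98] Y. Morimoto, T. Fukuda, H. Matsuzawa, T. Tokuyama, K. Yoda. Algorithms for mining association rules for binary segmentations of huge categorical databases. *VLDB*, 1998.
- [MO24] A. Munteanu, S. Omlor. Turnstile $\ell_p$ leverage score sampling with applications. arXiv:2406.00339.
- [PTV24] H. Pham, H. Ta, H. T. Vu. Finding decision tree splits in streaming and massively parallel models. arXiv:2403.19867.
- [Rud99] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.
- [SST10] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.
- [TV26] H. Ta, H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394.
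- [WZ14] D. P. Woodruff, Q. Zhang. An optimal lower bound for distinct elements in the message passing model. *SODA*, 2014.
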